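# Offset-free data-driven predictive control of feedback linearizable systems with inexact basis functions and noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictive control of discrete-time feedback linearizable systems from one noisy data set and basis functions that approximate the nonlinearity only in the supremum norm. The known guarantee in this setting is practical stability. We show that the residual set can be removed by filtering the basis functions and correcting the predictor with a constant slack. For a continuously differentiable plant, a sufficiently large terminal weight and sufficiently small errors, the resulting one-step scheme is exponentially input-to-state stable on a sublevel set of the optimal cost, with the online measurement noise as the only disturbance. The equilibrium input need not be known, excitation of order one suffices, and the admissible error does not depend on the horizon. For smoother plants we bound the excess closed-loop cost. Examples show that, in the worst case, no deterministic controller improves the order of this bound in the data error, and that Lipschitz continuity of the plant is not enough for exponential stability.

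## 1. Introduction

The fundamental lemma of Willems et al. (2005) allows measured trajectories to replace a model in predictive control. For linear systems with noisy data, Berberich et al. (2021) proved that such a controller is practically exponentially stable. Alsalti et al. (2022a,b) extended this guarantee to feedback linearizable systems whose nonlinearity is approximated by basis functions. Their closed loop approaches a set whose size depends on the approximation error and on the noise. Related schemes use kernels (Liu et al., 2026) or approximate Koopman embeddings (Taghieh and Park, 2026).

Convergence to the set point itself is known under stronger conditions on the predictor. Schimperna et al. (2025) assume a *proportional* error bound, which requires the error to be at most a small multiple of the distance from a known equilibrium. Bold et al. (2026), the closest work to ours, prove exponential stability under such a bound for general input-output models and long horizons. They verify the bound for kernel interpolation of noise-free data that contain the equilibrium. Moldenhauer et al. (2026) obtain horizon-independent guarantees, again for proportional errors. Kuntz and Rawlings (2024) prove stability of offset-free control when the plant is a small, differentiably parameterized perturbation of the model. A small uniform error implies none of these conditions, since it says nothing about derivatives.

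This paper makes three contributions. First, we remove the approximation error and the offline noise from the stability estimate of Alsalti et al. (2022a, Thm. 4), by means of a modified scheme. We assume a continuously differentiable plant and a sufficiently small uniform error on a sufficiently large box. No proportional bound is assumed, and the equilibrium input is unknown. The scheme applies one input at a time, has no terminal constraint, can enforce output constraints, and needs excitation of order one only (Theorem 1). Second, for plants that are at least twice continuously differentiable, we bound the closed-loop cost in terms of the data error (Theorem 2). Third, we give lower bounds that apply to all deterministic controllers (Section 4).

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|x\|_P^2=x^\top Px$. The Jacobian of $g$ is $Dg$, and $\|g\|_S=\max_{z\in S}\|g(z)\|$. The integers from $a$ to $b$ form the set $\mathbb Z_{[a,b]}$, and $z_{[a,b]}$ stacks $z_a,\dots,z_b$. A sequence is persistently exciting of order $L$ if its Hankel matrix $H_L(z)$ of depth $L$ has full row rank. In particular, $H_1(z)=[z_0\ \cdots\ z_{N-1}]$.

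### 2.2 Discrete-time feedback linearizable systems

Consider a full-state feedback linearizable system with $m$ inputs, $m$ outputs and known relative degrees $d_i$. Put $n=\sum_id_i$ and $d=\max_id_i$. In the coordinates $\Xi_k=(y_{1,[k,k+d_1-1]},\dots,y_{m,[k,k+d_m-1]})$ the system reads

$$\Xi_{k+1}=\mathcal A\Xi_k+\mathcal Bv_k,\qquad v_k=\Phi(u_k,\Xi_k),\qquad y_k=\mathcal C\Xi_k. \tag{1}$$

Here $(\mathcal A,\mathcal B,\mathcal C)$ is in block-Brunovsky form, so $v_{i,k}=y_{i,k+d_i}$, and $\Phi$ is unknown. The inputs lie in a compact set $\mathcal U$. After a shift of the output, the set point is $y=0$.

**Assumption 1.** The map $\Phi$ is continuously differentiable, and $\Phi(\cdot,0)$ has exactly one zero $u^s$ in $\mathcal U$. Moreover, $u^s\in\operatorname{int}\mathcal U$ and $\partial_u\Phi(u^s,0)$ is nonsingular.

Uniqueness and nonsingularity are part of the usual conditions for an invertible linearizing feedback. By compactness, there is $\mu>0$ with

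$$\|\Phi(u,0)\|\ge\mu\|u-u^s\|\quad(u\in\mathcal U),\qquad \sigma_{\min}(\partial_u\Phi(u^s,0))\ge\mu. \tag{2}$$

Let $P$ be block diagonal with blocks $\operatorname{diag}(1,\dots,d_i)$. Then $I\preceq P\preceq dI$, and the shift structure gives, for $\Xi^+=\mathcal A\Xi+\mathcal Bv$,

$$\|\Xi^+\|_P^2=\|\Xi\|_P^2-\|\Xi\|^2+\sum_id_iv_i^2,\qquad \|\Xi^+\|^2=\|\Xi\|^2-\|\mathcal C\Xi\|^2+\|v\|^2. \tag{3}$$

### 2.3 Basis functions and data

We measure $\tilde y_k=y_k+w_k$ and form $\tilde\Xi_k$ from these measurements. Offline data carry the superscript $\mathrm d$.

**Assumption 2.** The set $\Omega\subset\mathbb R^{m+n}$ is a compact box, and $\Psi:\Omega\to\mathbb R^r$ is known and continuous. For some unknown matrix $\mathcal G$ and some $\varepsilon^*>0$, we have $\|\Phi(z)-\mathcal G\Psi(z)\|_\infty\le\varepsilon^*$ on $\Omega$.

**Assumption 3.** The offline noise satisfies $\|w^{\mathrm d}_k\|_\infty\le w^*$. For $k\in\mathbb Z_{[0,N-1]}$, the points $(u_k^{\mathrm d},\Xi_k^{\mathrm d})$ and $(u_k^{\mathrm d},\tilde\Xi_k^{\mathrm d})$ lie in $\Omega$. The sequence $\Psi(u_k^{\mathrm d},\tilde\Xi_k^{\mathrm d})$ is persistently exciting of order one.

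Let $H_\Psi$ and $H_v$ have the columns $\Psi(u_k^{\mathrm d},\tilde\Xi_k^{\mathrm d})$ and $\mathcal B^\top\tilde\Xi^{\mathrm d}_{k+1}$, respectively. The basis functions and the data enter our bounds only through the *data error*

$$\delta=\Big(1+\max_{z\in\Omega}\|H_\Psi^\dagger\Psi(z)\|_1\Big)(\varepsilon^*+w^*). \tag{4}$$

For comparison, Alsalti et al. (2022a, Thm. 4) assume analytic dynamics, a known $u^s$, a horizon $L\ge d$ and excitation of order $L+d+n$. For small errors, they show that their $d$-step scheme drives a Lyapunov function exponentially from any prescribed level $V_{ROA}$ to a level $\beta(\varepsilon^*,w^*)$, where $\beta$ is strictly increasing and $\beta(0,0)=0$.

### 2.4 De la Vallée Poussin filters

Identify $\Omega$ affinely with $[-1,1]^{m+n}$. For an integer $q\ge1$, the filter $\mathcal F_q$ multiplies the tensor Chebyshev coefficient with index $(k_1,\dots,k_{m+n})$ by $\prod_j\min\{1,\max\{0,2-k_j/q\}\}$. Thus $\mathcal F_qg$ is a polynomial of degree below $2q$ in each variable.

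After the substitution $z_j=\cos\theta_j$, the filter is convolution with a product of kernels $2K_{2q}-K_q$, where $K_q$ is the Fejér kernel. Each factor has $L^1$ norm at most $3$. For compact $\mathcal N\subset\operatorname{int}\Omega$, this and Bernstein's inequality give

$$\|\mathcal F_qg\|_\Omega\le3^{m+n}\|g\|_\Omega,\qquad \|D\mathcal F_qg\|_{\mathcal N}\le cq\|g\|_\Omega. \tag{5}$$

Put $\vartheta_q=\|\mathcal F_q\Phi-\Phi\|_\Omega$ and $\vartheta_q'=\|D(\mathcal F_q\Phi-\Phi)\|_{\mathcal N}$. The convolution reproduces trigonometric polynomials of degree at most $q$ in each variable, so its error is within a constant factor of the best approximation error. It also commutes with $\partial/\partial\theta_j$. Jackson's theorem, and the exponential decay of the Fourier coefficients of analytic functions, therefore give

$$\begin{aligned}&\vartheta_q,\ \vartheta_q'\to0&&\text{if }\Phi\in C^1,\\ &\vartheta_q\le cq^{-s},\quad\vartheta'_q\le cq^{1-s}&&\text{if }\Phi\in C^s,\ s\in\mathbb N,\\ &\vartheta_q,\ \vartheta_q'\le c\exp(-\lambda q)\ \text{ for some }\lambda>0&&\text{if $\Phi$ is analytic.}\end{aligned} \tag{6}$$

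These facts are classical; see Timan (1963) or DeVore and Lorentz (1993).

## 3. Data-driven nonlinear predictive control

Section 3.1 defines the scheme. Section 3.2 bounds the prediction error and treats the nominal problem. Stability is proved in Section 3.3 and the cost bound in Section 3.4.

### 3.1 Control scheme

We use the stage cost

$$\ell(u,y)=\|u\|_R^2+\|y\|_Q^2+\pi(y),\qquad Q,R\succ0. \tag{7}$$

The optional penalty $\pi\ge0$ is locally Lipschitz and vanishes near $0$. It serves to enforce output constraints. We filter the basis functions once, offline, and define

$$\Psi_q=\mathcal F_q\Psi,\qquad \hat\Phi=H_vH_\Psi^\dagger\Psi_q. \tag{8}$$

At time $t$, the measurements $\tilde y_{[t-d-1,t-1]}$ determine $\tilde\Xi_{t-d-1}$ and $\tilde\Xi_{t-d}$. Given $L\ge1$ and $\kappa\ge1$, we solve

$$\begin{aligned}\min_{\bar u,\bar u^s,\bar\Xi,\sigma}\quad&\sum_{k=0}^{L-1}\ell(\bar u_k-\bar u^s,\mathcal C\bar\Xi_k)+\kappa\|\bar\Xi_L\|_P^2\\ \text{s.t.}\quad&\bar\Xi_{k+1}=\mathcal A\bar\Xi_k+\mathcal B\big(\hat\Phi(\bar u_k,\bar\Xi_k)+\sigma\big),\quad k\in\mathbb Z_{[-d-1,L-1]},\\ &\bar u_{[-d-1,-1]}=u_{[t-d-1,t-1]},\quad \bar\Xi_{-d-1}=\tilde\Xi_{t-d-1},\quad\bar\Xi_{-d}=\tilde\Xi_{t-d},\\ &\hat\Phi(\bar u^s,0)+\sigma=0,\qquad \bar u^s,\bar u_0,\dots,\bar u_{L-1}\in\mathcal U.\end{aligned} \tag{9}$$

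The initial conditions fix the slack at $\sigma=\mathcal B^\top\tilde\Xi_{t-d}-\hat\Phi(u_{t-d-1},\tilde\Xi_{t-d-1})$, and hence they also fix $\bar\Xi_0$.

**Algorithm 1.** Filtered data-driven predictive control.

1. Compute any global minimizer of (9) from the last $d+1$ inputs and measured outputs.
2. Apply $u_t=\bar u_0^*$.
3. Increase $t$ by one and repeat.

**Remark 1.** Several ingredients are borrowed. The minimum-norm combination $\alpha=H_\Psi^\dagger\Psi_q$ of the data columns makes (8) a least-squares predictor, as in subspace predictive control (cf. Lazar, 2024). In Alsalti et al. (2022a), $\alpha$ is instead optimized online. A constant correction with a recomputed target is the standard device of offset-free control (Pannocchia and Rawlings, 2003). Replacing a terminal constraint by a large terminal weight follows Limon et al. (2006).

### 3.2 Prediction error and nominal problem

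Fix $V_{ROA}>0$, abbreviated $\bar V$, and put $c_0=d\max\{1,1/\sigma_{\min}(Q),1/\sigma_{\min}(R)\}$. The basis functions must be accurate on a region matching this level.

**Assumption 4.** For some $\bar\xi\ge\sqrt{2c_0\bar V}$, the box $\Omega$ contains $\mathcal U\times\{\Xi:\|\Xi\|\le2\bar\xi\}$.

The scheme is invariant under translations of the input. In all lemmas and proofs we therefore take $u^s=0$ and write $z=(u,\Xi)$. Choose $r_0>0$ such that

- $\mathcal N=\{\|u\|\le r_0,\ \|\Xi\|\le r_0\}$ lies in $\operatorname{int}\Omega$ and in $\mathcal U\times\mathbb R^n$,
- $\|\partial_u\Phi-\partial_u\Phi(0)\|_{\mathcal N}\le\mu/4$, and $\pi(y)=0$ for $\|y\|\le r_0$.

The letter $c$ denotes positive constants that may change from line to line, and "small" means below a positive threshold. Constants and thresholds may depend on the $d_i$, $\mathcal U$, $\Omega$, $\bar V$, $\bar\xi$, $\ell$ and, from Lemma 3 on, $\kappa$. They depend on $\Phi$ only through $\mu$, the distance from $u^s$ to $\partial\mathcal U$, and a bound and a modulus of continuity for $D\Phi$ on $\Omega$. **They never depend on $L$, $q$, $\Psi$ or the data.**

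**Lemma 1.** Let Assumptions 1–4 hold, and put $E=\hat\Phi-\Phi$. There is a constant $c_E$ such that, with

$$\hat\delta=c_E(\delta+\vartheta_q),\qquad\eta=c_E(q\delta+\vartheta_q+\vartheta_q'),\qquad e(a)=\min\{\hat\delta,\eta a\},$$

we have

$$\|DE\|_{\mathcal N}\le\eta,\qquad\|E(z)-E(0)\|\le e(\|z\|)\quad(z\in\Omega). \tag{10}$$

*Proof.* Since $\Phi$ is Lipschitz on $\Omega$, each column of $H_v-\mathcal GH_\Psi$ has norm at most $c(\varepsilon^*+w^*)$. As $H_\Psi H_\Psi^\dagger=I$, the unfiltered error

$$E_0=H_vH_\Psi^\dagger\Psi-\Phi=(H_v-\mathcal GH_\Psi)H_\Psi^\dagger\Psi+(\mathcal G\Psi-\Phi)$$

satisfies $\|E_0\|_\Omega\le c\delta$. By linearity, $E=\mathcal F_qE_0+(\mathcal F_q\Phi-\Phi)$. Hence (5) gives $\|E\|_\Omega\le c\delta+\vartheta_q$ and $\|DE\|_{\mathcal N}\le cq\delta+\vartheta_q'$.

Choose $c_E$ such that $\|DE\|_{\mathcal N}\le\eta$ and $2\|E\|_\Omega\le\min\{1,r_0\}\hat\delta$. Then $\|E(z)-E(0)\|\le\hat\delta$. The bound $\eta\|z\|$ follows on $\mathcal N$ from the mean value inequality. Outside $\mathcal N$ it follows from $\|z\|>r_0$ and $\hat\delta\le\eta$. ∎

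**Remark 2.** The lemma fails without the filter. Take $\Phi=u$, $\Psi=u+\varepsilon\sin(\nu y)$ and one exact sample at $(u,y)=(1,0)$. The unfiltered predictor equals $\Psi$. It is exact at the equilibrium and has uniform error at most $\varepsilon$, but its proportional error constant $\varepsilon\nu$ is arbitrarily large. Balancing $q\delta$ against $\vartheta_q'$ is the familiar trade-off of regularized differentiation (Engl et al., 1996). The proof does not use the structure of (1), so $\hat\Phi-\hat\Phi(0)$ also supplies a proportional bound for other $C^1$ input-output models with a known equilibrium.

Assumptions 1–4 remain in force below, and $\eta\le1$. The function $e$ is increasing and subadditive, and $e(a)\le a$.

We call $\varphi$ a *model* if $\varphi=\Phi$, or if $\varphi=\hat\Phi+\sigma$ for a constant $\sigma$. In the second case $\varphi-\Phi=\varphi(0)+E-E(0)$. Throughout, $b$ is an upper bound on $\|\varphi(0)\|$ for the models under consideration. By (10),

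$$\|\varphi(z)-\Phi(z)\|\le b+e(\|z\|)\quad(z\in\Omega),\qquad\|D\varphi-D\Phi\|_{\mathcal N}\le\eta. \tag{11}$$

Since $\Phi$ is Lipschitz on $\Omega$, any two models satisfy

$$\|\varphi'(z')-\varphi(z)\|\le c\big(\|z'-z\|+b+e(\|z\|)\big)\qquad(z,z'\in\Omega). \tag{12}$$

**Lemma 2.** There are $r_1\in(0,r_0/2]$ and $c_\gamma>0$ such that the following holds for small $\eta$ and $b$. For $p=(v,\Xi)$ with $\|p\|\le r_1$, the equation $\varphi(u,\Xi)=v$ has a unique solution $u=\gamma_\varphi(p)$ with $\|u\|\le r_0$. The map $\gamma_\varphi$ is $C^1$, and

$$\|D\gamma_\varphi(p)\|\le c_\gamma,\qquad\|\gamma_\varphi(p)-\gamma_\Phi(p)\|\le c\big(b+e(\|p\|)\big). \tag{13}$$

Moreover, $u_\varphi=\gamma_\varphi(0)$ is the only zero of $\varphi(\cdot,0)$ in $\mathcal U$, and $\|u_\varphi\|\le cb$.

*Proof.* Let $M=\partial_u\Phi(0)$ and $\eta\le\mu/4$. The map $u\mapsto u-M^{-1}(\varphi(u,\Xi)-v)$ has Lipschitz constant at most $1/2$ on $\|u\|\le r_0$. It moves $0$ by at most $c(b+r_1)$, which is at most $r_0/4$ for small $b$ and $r_1$. It therefore has a unique fixed point in this ball, of norm at most $r_0/2$.

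On $\mathcal N$ we have $\|\varphi(u,\Xi)-\varphi(u',\Xi)\|\ge\frac\mu2\|u-u'\|$. The implicit function theorem gives the first bound in (13), and so $\|\gamma_\Phi(p)\|\le c_\gamma\|p\|$. The second bound follows from (11) and

$$\tfrac\mu2\|\gamma_\varphi(p)-\gamma_\Phi(p)\|\le\|(\varphi-\Phi)(\gamma_\Phi(p),\Xi)\|.$$

By (2) and (11), every zero $u\in\mathcal U$ satisfies $\mu\|u\|\le b+\eta\|u\|$. Thus $\|u\|\le2b/\mu\le r_0$, and $u=u_\varphi$. ∎

For $j\ge0$ define

$$V_j^\varphi(\Xi)=\min_{u_0,\dots,u_{j-1}\in\mathcal U}\ \sum_{k<j}\ell(u_k-u_\varphi,\mathcal C\Xi_k)+\kappa\|\Xi_j\|_P^2, \tag{14}$$

where $\Xi_0=\Xi$ and $\Xi_{k+1}=\mathcal A\Xi_k+\mathcal B\varphi(u_k,\Xi_k)$. We write $V_j=V_j^\Phi$ for the optimal cost of the true plant.

Along a trajectory put $x_k=(u_k-u_\varphi,\Xi_k)$ for $k<j$, and $x_j=(0,\Xi_j)$. Every entry of a state is either a penalized output or an entry of $\Xi_j$, and each occurs in at most $d$ states. Hence

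$$\sum_{k\le j}\|x_k\|^2\le c_0\cdot(\text{cost of the trajectory}). \tag{15}$$

From now on we require

$$\kappa\ge\bar\kappa:=\max\{1,\ c_\gamma^2\|R\|+\|Q\|,\ 4\bar V/r_1^2\}.$$

**Lemma 3.** There is $\theta\in(0,1)$ such that, for small $\eta$ and $b$, the inequality $V_j^\varphi(\Xi)\le4\bar V$ implies

(i) $V^\varphi_{j+1}(\Xi)\le V_j^\varphi(\Xi)\le\kappa d\|\Xi\|^2$;

(ii) $\|x_k\|\le c\theta^k\|\Xi\|$ along every optimal trajectory of (14).

*Proof.* If $\|\Xi\|_P\le r_1$, the input $u=\gamma_\varphi(0,\Xi)$ leads to $\mathcal A\Xi$. By (3) and (13),

$$\ell(u-u_\varphi,\mathcal C\Xi)\le\kappa\|\Xi\|^2=\kappa\|\Xi\|_P^2-\kappa\|\mathcal A\Xi\|_P^2. \tag{16}$$

Iterating gives $V_j^\varphi(\Xi)\le\kappa\|\Xi\|_P^2$. If $\|\Xi\|_P>r_1$, the same bound holds because $\kappa r_1^2\ge4\bar V$. For the same reason an optimal trajectory satisfies $\|\Xi_j\|_P\le r_1$, so (16) extends it by one step at no extra cost. This proves (i).

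Let $S_k=\sum_{i=k}^j\|x_i\|^2$ and $c_1=2c_0\kappa d$. Tails of optimal trajectories are optimal, so (15) and (i) give $S_k\le c_1\|\Xi_k\|^2\le c_1(S_k-S_{k+1})$. This proves (ii) with $\theta^2=1-1/c_1$. ∎

### 3.3 Robust stability

An open-loop comparison of two models produces errors that may grow exponentially with the horizon. We avoid this by using the linearizing feedback to make the two state trajectories coincide after a fixed number of steps.

**Lemma 4.** Let $\varphi,\varphi'$ be models with $V_j^\varphi(\Xi)\le3\bar V$, and put $\Delta=\|\Xi'-\Xi\|+b+e(\|\Xi\|)$. If $\eta$ and $\Delta$ are small, then

$$V_j^{\varphi'}(\Xi')\le V_j^\varphi(\Xi)+c\Delta(\|\Xi\|+\Delta). \tag{17}$$

*Proof.* Let $(u_k,\Xi_k)$ be optimal for $V_j^\varphi(\Xi)$. Put $v_k=\mathcal B^\top\Xi_{k+1}$ and $p_k=(v_k,\Xi_k)$. Lemma 3 gives $\|p_k\|\le c\theta^k\|\Xi\|$, and (15) gives $\|\Xi_k\|^2\le\frac32\bar\xi^2$. Hence there is a constant $k_0$ such that $\|p_k\|\le r_1/2$ and $\|u_k\|\le r_0$ for $k_0\le k<j$. For these $k$ we have $u_k=\gamma_\varphi(p_k)$.

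Drive the model $\varphi'$ from $\Xi'$ for $j$ steps with

$$u_k'=u_k\quad(k<k_0),\qquad u_k'=\gamma_{\varphi'}(v_k,\Xi_k')\quad(k\ge k_0).$$

For $k<k_0$, (12) gives $\|\Xi'_{k+1}-\Xi_{k+1}\|\le c(\|\Xi_k'-\Xi_k\|+\Delta)$. By induction, $\|\Xi_k'-\Xi_k\|\le c\Delta$ for $k\le k_0$, and the new trajectory stays in $\Omega$ because $\Delta$ is small.

For $k\ge k_0$ we have $\Xi'_{k+1}-\Xi_{k+1}=\mathcal A(\Xi_k'-\Xi_k)$. The difference does not grow, so $u_k'$ is well defined, and the difference is zero for $k\ge k_0+d$. Together with (13), this gives $\|x_k'-x_k\|\le c\Delta$ for all $k\le j$. It also gives $\|x_k'\|\le c\theta^k\|\Xi\|$ for $k\ge k_0+d$. Consequently,

$$\sum_{k\le j}(\|x_k\|+\|x_k'\|)\le c(\|\Xi\|+\Delta).$$

Since $\pi$ is locally Lipschitz and vanishes near zero, on bounded sets we have

$$|\ell(u,y)-\ell(u',y')|\le c\,\|(u,y)-(u',y')\|\,\big(\|(u,y)\|+\|(u',y')\|\big). \tag{18}$$

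The terminal cost obeys the analogous bound. Summing over $k$ proves (17). ∎

**Lemma 5.** Let $V_L(\Xi)\le2\bar V$, and let $\hat u$ be the first input of a minimizer for $V_L^\varphi(\hat\Xi)$. Put $\Xi^+=\mathcal A\Xi+\mathcal B\Phi(\hat u,\Xi)$ and $\Delta=\|\hat\Xi-\Xi\|+b+e(\|\Xi\|)$. If $\eta$ and $\Delta$ are small, then $V_L(\Xi^+)\le V_{L-1}(\Xi^+)$ and

$$\Gamma:=\ell(\hat u,\mathcal C\Xi)+V_L(\Xi^+)-V_L(\Xi)\le c\Delta(\|\Xi\|+\Delta). \tag{19}$$

*Proof.* Write $\tau=\Delta(\|\Xi\|+\Delta)$, which is small, and let $\hat\Xi_1$ be the predicted successor of $\hat\Xi$. By Lemma 4,

$$\ell(\hat u-u_\varphi,\mathcal C\hat\Xi)+V^\varphi_{L-1}(\hat\Xi_1)=V_L^\varphi(\hat\Xi)\le V_L(\Xi)+c\tau\le3\bar V. \tag{20}$$

Lemma 3 gives $\|\hat u\|+\|\hat\Xi_1\|\le c(\|\Xi\|+\Delta)$. Then (12) gives $\|\Xi^+-\hat\Xi_1\|\le c\Delta$. Applying Lemma 4 with the two models interchanged, we obtain

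$$V_{L-1}(\Xi^+)\le V_{L-1}^\varphi(\hat\Xi_1)+c\tau\le4\bar V.$$

Hence $V_L(\Xi^+)\le V_{L-1}(\Xi^+)$ by Lemma 3. Finally, (18) gives $\ell(\hat u,\mathcal C\Xi)\le\ell(\hat u-u_\varphi,\mathcal C\hat\Xi)+c\tau$. Combining these inequalities with (20) proves (19). ∎

We can now state the main result. The state of the closed loop is $\zeta_t=z_{[t-d-1,t-1]}$, where $z_k=(u_k-u^s,\Xi_k)$. From here on, $w_k$ denotes the online noise.

**Theorem 1.** Let Assumptions 1–4 hold and let $\kappa\ge\bar\kappa$. There are $\bar q,\bar c,\bar w,c>0$ and $\rho\in(0,1)$, independent of $L$, $\Psi$ and the data, with the following property. Suppose that

$$q\ge\bar q,\qquad q\delta\le\bar c,\qquad\sup_k\|w_k\|\le\bar w. \tag{21}$$

Let $L\ge1$ and $V_L(\Xi_0)\le V_{ROA}$, and let $u_k\in\mathcal U$ and $\|\Xi_k\|\le\bar\xi$ for $k\in\mathbb Z_{[-d-1,-1]}$. Then, under Algorithm 1 and for all $t\ge0$:

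(i) problem (9) is feasible and has a minimizer;

(ii) $u_t\in\mathcal U$ and $V_L(\Xi_t)\le2V_{ROA}$, so $y_t\in\mathcal Y$ for any set $\mathcal Y$ outside of which $\pi>2V_{ROA}$;

(iii) the closed loop satisfies

$$\|\zeta_t\|^2\le c\rho^t\|\zeta_0\|^2+c\sum_{k=-d-1}^{t-1}\rho^{t-k}\|w_k\|^2. \tag{22}$$

*Proof.* By (6), the conditions (21) make $\eta$ as small as required. Since $\ell$ is only semidefinite in the state, we modify $V_L$ by a storage function, in the manner of Grimm et al. (2005). With $c_2=1/(2dc_0)$, put

$$W_t=V_L(\Xi_t)-c_2\big(d\|\Xi_t\|^2-\|\Xi_t\|_P^2\big).$$

By (15), $\frac12V_L(\Xi_t)\le W_t\le V_L(\Xi_t)$. We show by induction that $W_t\le\bar V$, which implies $V_L(\Xi_t)\le2\bar V$ and $\|\Xi_t\|\le\bar\xi$. This holds at $t=0$. Suppose it holds up to time $t$, and put $\omega_t=\|w_{[t-d-1,t-1]}\|$.

*Feasibility.* Let $\varphi=\hat\Phi+\sigma$, with the slack fixed by (9). The point $\tilde z=(u_{t-d-1},\tilde\Xi_{t-d-1})$ lies in $\Omega$, and $\varphi(\tilde z)=\mathcal B^\top\tilde\Xi_{t-d}$. Since $\Phi(z_{t-d-1})=\mathcal B^\top\Xi_{t-d}$, we get $\|\varphi(\tilde z)-\Phi(\tilde z)\|\le c\omega_t$. Now

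$$\varphi(0)=\varphi(\tilde z)-\Phi(\tilde z)-\big(E(\tilde z)-E(0)\big),$$

so (10) gives $b:=\|\varphi(0)\|\le c(\omega_t+e(\|\zeta_t\|))$. This is small, because $e\le\hat\delta\le\eta$. By Lemma 2, the equilibrium constraint in (9) has the unique solution $\bar u^s=u_\varphi$. Thus (9) is the problem defining $V_L^\varphi(\bar\Xi_0)$, and it has a minimizer by compactness of $\mathcal U$.

*One-step estimate.* We have $\|\bar\Xi_{-d}-\Xi_{t-d}\|\le\omega_t$. Applying (12) $d$ times gives $\|\bar\Xi_k-\Xi_{t+k}\|\le c(\omega_t+e(\|\zeta_t\|))$ for $k\in\mathbb Z_{[-d,0]}$. At each step this bound keeps the next evaluation point in $\Omega$. Also $\|\Xi_t\|\le c\|\zeta_t\|$. Lemma 5 therefore applies with $\Xi=\Xi_t$, $\hat\Xi=\bar\Xi_0$ and

$$\Delta_t\le c\big(\omega_t+e(\|\zeta_t\|)\big). \tag{23}$$

It yields

$$\Gamma_t\le c\big(\omega_t+e(\|\zeta_t\|)\big)\big(\|\zeta_t\|+\omega_t\big). \tag{24}$$

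By (3), the increment of $d\|\Xi_t\|^2-\|\Xi_t\|_P^2$ is at least $\|\Xi_t\|^2-d\|y_t\|^2$. Since $\ell(u,y)\ge(\|u\|^2+\|y\|^2)/c_0$, it follows that

$$W_{t+1}\le W_t-c_2\|z_t\|^2+\Gamma_t. \tag{25}$$

*Invariance.* Lemma 3 gives $W_t\le\kappa d\|z_t\|^2$. As $\zeta_t$ is bounded, (24) gives $\Gamma_t\le c(\eta+\bar w)$. For small $\eta$ and $\bar w$, we conclude that

$$W_{t+1}\le\Big(1-\frac{c_2}{\kappa d}\Big)\bar V+c(\eta+\bar w)\le\bar V.$$

This closes the induction. Since $\pi(y_t)\le V_L(\Xi_t)$, statements (i) and (ii) follow.

*Decay.* Put $c_3=c_2/(d+1)$ and

$$U_t=W_t+c_3\sum_{j=1}^{d+1}(d+2-j)\|z_{t-j}\|^2.$$

Then $c_3\|\zeta_t\|^2\le U_t\le c\|\zeta_t\|^2$, and (25) gives $U_{t+1}-U_t\le-c_3\|\zeta_t\|^2+\Gamma_t$. Insert $e(\|\zeta_t\|)\le\eta\|\zeta_t\|$ into (24). For small $\eta$, Young's inequality gives $\Gamma_t\le\frac{c_3}2\|\zeta_t\|^2+c\omega_t^2$. Hence $U_{t+1}\le\rho U_t+c\omega_t^2$ for some $\rho\in[\frac12,1)$. Iterating proves (22). ∎

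Neither $\varepsilon^*$ nor $w^*$ appears in (22). Without online noise, the output converges exponentially to the set point and the input to the unknown $u^s$. Vanishing noise still gives convergence, and persistent noise gives an ultimate bound linear in its amplitude. The choice $q=\lceil\delta^{-1/2}\rceil$ satisfies the first two conditions in (21) for all small $\delta$.

**Remark 3.** For every $\kappa$, the value $V_L(\Xi)$ is at most the cost of any admissible trajectory that reaches the origin in $L$ steps. For $\pi=0$, the set $\{V_L\le V_{ROA}\}$ thus contains the corresponding sublevel set of the nominal scheme with a terminal equality constraint. Let $V_\infty$ be the optimal infinite-horizon cost of the true plant. States tend to zero along trajectories of finite cost, so $\limsup_{L\to\infty}V_L\le V_\infty$. Hence every state with $V_\infty<V_{ROA}$ belongs to this set for large $L$, with unchanged error thresholds.

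**Remark 4.** Assumption 3 can be met with $N=r$ samples, whereas excitation of order $L+d+n$ requires $N\ge(r+1)(L+d+n)-1$. It also admits dictionaries that contain a constant function, such as a full polynomial basis. These are never persistently exciting of order two.

### 3.4 Bounds on the closed-loop cost

For linear systems, the loss of certainty-equivalent control is quadratic in the model error (Mania et al., 2019). The next lemma is a local nonlinear counterpart that is uniform in $L$. In this subsection, constants may also depend on a bound for the $C^s$ norm of $\Phi$ on $\Omega$, or for its holomorphic extension to a fixed neighborhood of $\Omega$.

**Lemma 6.** In Lemma 5, suppose in addition that $\Phi\in C^2$ and that $\|\Xi\|$ is small. Then $\Gamma\le c(\Delta+\eta\|\Xi\|)^2$.

*Proof.* We use the outputs as coordinates. The vector $Y=(\Xi_0,v_0,\dots,v_{L-1})$ lists each $y_{i,k}$ with $0\le k<L+d_i$ exactly once. Each $p_k=(v_k,\Xi_k)$ is a subvector of $Y$, and each entry of $Y$ occurs in at most $d+1$ of them.

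Let $\mathcal K=\{\|Y\|_\infty\le r_2\}$ with $r_2\le r_1/\sqrt{m+n}$. Every $Y\in\mathcal K$ is a trajectory of the model $\varphi$, with admissible inputs $\gamma_\varphi(p_k)$ and cost

$$J_\varphi(Y)=\sum_{k<L}g_\varphi(p_k)+\sum_{k<L}\|y_k\|_Q^2+\kappa\|\Xi_L\|_P^2,\qquad g_\varphi=\|\gamma_\varphi-u_\varphi\|_R^2.$$

The last two terms form a quadratic form between $\|Y\|^2/c_0$ and $c\|Y\|^2$. Since $\gamma_\Phi\in C^2$ and $\gamma_\Phi(0)=0$, we have $-c\|p\|I\preceq\nabla^2g_\Phi(p)\preceq cI$. For a small $r_2$ independent of $L$, it follows that

$$c_0^{-1}I\preceq\nabla^2J_\Phi\preceq cI\quad\text{on }\mathcal K. \tag{26}$$

Next, $D\gamma_\varphi=(\partial_u\varphi)^{-1}[\,I\ \ {-\partial_\Xi\varphi}\,]$, evaluated at $(\gamma_\varphi(p),\Xi)$. By (11), (13) and Lipschitz continuity of $D\Phi$, we get $\|D\gamma_\varphi-D\gamma_\Phi\|\le c(\eta+b)$. Integrating from $0$ gives $\|\gamma_\varphi(p)-u_\varphi-\gamma_\Phi(p)\|\le c(\eta+b)\|p\|$. Therefore $\|\nabla g_\varphi(p)-\nabla g_\Phi(p)\|\le c(\eta+b)\|p\|$. The bounded overlap of the $p_k$ now yields

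$$\|\nabla J_\varphi(Y)-\nabla J_\Phi(Y)\|\le c(\eta+b)\|Y\|. \tag{27}$$

Let $Y^*$ be optimal for $V_L(\Xi)$, and let $\hat Y$ be the given optimal trajectory for $V_L^\varphi(\hat\Xi)$. By Lemma 3, both have norm at most $c(\|\Xi\|+\Delta)$. They therefore lie in $\frac12\mathcal K$, and their inputs have norm at most $r_0$. Thus $J_\Phi(Y^*)=V_L(\Xi)$ and $\nabla_vJ_\varphi(\hat Y)=0$, where $\nabla_v$ refers to $(v_0,\dots,v_{L-1})$.

Obtain $Y'$ from $\hat Y$ by replacing its first two blocks with $\Xi$ and $\Phi(\hat u,\Xi)$. The proof of Lemma 5 gives $\|Y'-\hat Y\|\le c\Delta$, so $Y'\in\mathcal K$. By (26) and (27),

$$\|\nabla_vJ_\Phi(Y')\|\le c(\Delta+\eta\|\Xi\|).$$

The vector $Y'$ is a trajectory of the true plant from $\Xi$ with first input $\hat u$. Using $V_L(\Xi^+)\le V_{L-1}(\Xi^+)$ and then strong convexity, we obtain

$$\Gamma\le J_\Phi(Y')-J_\Phi(Y^*)\le\tfrac{c_0}2\|\nabla_vJ_\Phi(Y')\|^2.\qquad∎$$

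**Theorem 2.** In the setting of Theorem 1, suppose that either

(a) $\Phi\in C^s$ for an integer $s\ge2$ and $q=\lceil\delta^{-1/s}\rceil$, or

(b) $\Phi$ is analytic and $q=\lceil a\log(1/\delta)\rceil$ for a fixed $a\ge1/\lambda$, with $\lambda$ from (6).

There are $c,\bar r>0$ such that, for small $\delta$ and $\bar w$ and all $T\ge1$,

$$\sum_{t<T}\ell(u_t-u^s,y_t)\le V_\infty(\Xi_0)+c\big(\theta^{2L}+q^2\delta^2\big)\|\zeta_0\|^2+c\sum_{k=-d-1}^{T-1}\|w_k\|^2+\mathcal R. \tag{28}$$

Here $\mathcal R=0$ if $\|\zeta_0\|\le\bar r$, and $\mathcal R=c(\delta+\sup_k\|w_k\|)$ otherwise.

*Proof.* In both cases (21) holds for small $\delta$ and $\bar w$, and (6) gives $\hat\delta\le c\delta$ and $\eta\le cq\delta$. Summing the definition of $\Gamma_t$ bounds the left side of (28) by $V_L(\Xi_0)+\sum_{t<T}\Gamma_t$.

By (22), for small $\bar w$ there is a constant $t_0$ such that Lemma 6 applies for all $t\ge t_0$. If $\|\zeta_0\|\le\bar r$ with $\bar r$ small, we may take $t_0=0$. For $t\ge t_0$, Lemma 6 and (23) give $\Gamma_t\le c(\eta^2\|\zeta_t\|^2+\omega_t^2)$. By (22), these terms sum to at most $c\eta^2\|\zeta_0\|^2+c\sum_{k<T}\|w_k\|^2$. By (24), the terms with $t<t_0$ sum to at most $\mathcal R$.

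For $j\ge L$, Lemma 3 gives $V_j(\Xi_0)\le\bar V$. Truncating an optimal trajectory of length $j$ after $L$ steps therefore gives $V_L(\Xi_0)\le V_j(\Xi_0)+c\theta^{2L}\|\Xi_0\|^2$. Let $j\to\infty$, and use Remark 3 and $\|\Xi_0\|\le c\|\zeta_0\|$. ∎

Without online noise, and with $L$ a sufficiently large multiple of $\log(1/\delta)$, the excess over $V_\infty(\Xi_0)$ is at most of the following order.

| Plant | Near the equilibrium | On the whole region |
|---|---|---|
| $C^s$, $s\ge2$ | $\delta^{2-2/s}\lVert\zeta_0\rVert^2$ | $\delta$ |
| analytic | $\delta^2\log^2(1/\delta)\lVert\zeta_0\rVert^2$ | $\delta$ |

## 4. Examples

The first two examples show that every entry of this table is optimal in the worst case. The third shows that Theorem 1 does not extend to Lipschitz plants.

A *controller* is now any deterministic rule that selects $u_t\in\mathcal U$ from $\Psi$, the offline data, the past inputs and the exact outputs up to and including $y_t$. It may know that $u^s=0$. In all examples, $d_i=1$, $Q=R=I$, $\pi=0$, $\mathcal U=[-1,1]^m$, $V_{ROA}=\bar\xi=3$ and $\Omega=\mathcal U\times[-6,6]^m$, and $\varepsilon>0$ is small. The plant is at rest until the input $u_{-1}=y_0$ is applied, so $\|\zeta_0\|=\|y_0\|$.

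### 4.1 The local rates

Consider the two scalar plants $\Phi_\pm(u,y)=u\pm\varepsilon\sin(\nu y)$. Take $\nu=\varepsilon^{-1/s}$ in case (a) and $\nu=\log(1/\varepsilon)$ in case (b). In case (a), the derivatives of $\varepsilon\sin(\nu y)$ up to order $s$ are bounded by one. In case (b), this function is bounded by one on $|\operatorname{Im}y|\le1$. The constants of Theorem 2 are thus uniform in $\varepsilon$.

Take $\Psi=u$ and the single exact sample $y_0^{\mathrm d}=0$, $u_0^{\mathrm d}=y_1^{\mathrm d}=1$. It is consistent with both plants, and $\delta=2\varepsilon$. Let $0<y_0\le1/\nu$ and $h=\varepsilon\sin(\nu y_0)$. A controller applies the same $u_0$ to both plants, so on one of them its cost is at least

$$y_0^2+\max_\pm(u_0\pm h)^2\ge y_0^2+h^2.$$

With knowledge of the plant, one can apply $u_0=\mp h/2$ and then reach $y_2=0$ with $|u_1|\le\varepsilon\nu h/2\le h/2$. Hence $V_\infty(y_0)\le y_0^2+\frac34h^2$. The excess cost is at least

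$$\tfrac14h^2\ge\tfrac14\sin^2(1)\,(\varepsilon\nu)^2\|\zeta_0\|^2.$$

Since $\varepsilon\nu$ has the order of $q\delta$, this matches (28).

### 4.2 The rate on the whole region

For $\chi=\pm\varepsilon$, consider the polynomial plants with $m=3$ and

$$\Phi_\chi(u,y)=\big(u^{(1)}+\chi y^{(3)},\ \ u^{(2)}+2y^{(3)}(1-(u^{(1)})^2),\ \ u^{(3)}\big),$$

where superscripts denote components. Take $\Psi=\Phi_0$. Applying the three unit vectors in order, starting from rest, gives the same data for both plants and $H_\Psi=I$. Then $\delta$ is a constant multiple of $\varepsilon$.

Let $y_0=(0,0,1)$, and let $a=u_0^{(1)}$ be the controller's choice, which is the same for both plants. Minimizing $\|y_0\|^2+\|u_0\|^2+\|y_1\|^2$ over the other two components of $u_0$ bounds the cost from below by

$$1+a^2+(a+\chi)^2+2(1-a^2)^2=\tfrac52+2\big(a^2-\tfrac12\big)^2+2a\chi+\varepsilon^2.$$

For one sign of $\chi$, this is at least $\frac52+\varepsilon^2$. The input $u_0=(-\operatorname{sign}(\chi)/\sqrt2,-\frac12,0)$, followed by zeros, gives $y_2=0$ at cost $\frac52-\sqrt2\,\varepsilon+\varepsilon^2$. So $V_L(y_0)\le3$ for $L\ge2$, and every controller has excess cost at least $\sqrt2\,\varepsilon$ on one of the two plants.

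In both examples, longer experiments do not help if $w^*=\varepsilon$. The noise can then make every experiment from rest return the same measurements for the two plants.

### 4.3 Lipschitz plants

The following adversarial construction uses an idea of Xie and Guo (2000). Consider $\Phi(u,y)=u+h(y)$ with $h(0)=0$, and use the basis function and data of Section 4.1. Fix a controller, and put $a_0=\varepsilon$ and $a_j=2^{-j-1}a_{j-1}$.

For each $j\ge1$, run the loop from $y_0=a_j$. As long as $|y_t|<2^ja_j$, define $h(y_t)=2|y_t|$ if $u_t\ge0$, and $h(y_t)=-2|y_t|$ otherwise. Then $|y_{t+1}|\ge2|y_t|$, so the output reaches modulus at least $2^j\|\zeta_0\|$.

Any two distinct points at which $h$ has been defined can be labeled so that $|y'|\le|y|/2$. Hence the definitions do not conflict, and

$$|h(y)-h(y')|\le3|y|\le6|y-y'|.$$

All assigned values have modulus at most $\varepsilon$. Thus $h$ extends to a $6$-Lipschitz function on $\mathbb R$ with $|h|\le\varepsilon$. For this single plant, (22) fails in every neighborhood of the equilibrium, although there is no noise and $\delta=2\varepsilon$ is arbitrarily small.

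## 5. Conclusions

For continuously differentiable feedback linearizable systems, small uniform errors in the basis functions and small noise in the offline data need not leave a steady-state error. A filtered predictor with a constant slack gives regional exponential input-to-state stability with respect to the online noise alone, without knowledge of the equilibrium input. For smoother plants, long horizons and exact online measurements, its excess cost has the best possible worst-case order in the data error.

As in Alsalti et al. (2022a), the thresholds depend on the unknown plant, and a nonconvex problem must be solved to global optimality. The filtered predictor has up to $(2q)^{m+n}$ coefficients per output. Sparser filters and systems with internal dynamics are topics for further work.
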